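# Query Learning Matrix Product Unitaries on Arbitrary Input States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the learning of $n$-qubit unitaries whose operator Schmidt rank is at most $D$, exactly or approximately, across every cut of a line. Besides Pauli-sparse unitaries, this class contains Grover oracles, multi-controlled gates, decision-tree phase oracles, the core of the quantum Fourier transform, and logarithmic-time dynamics of spin chains.

We show that the whole class is learnable in polynomial time on every input state. Given forward queries to $U$ and copies of an unknown, arbitrarily entangled state $\rho$, our algorithm outputs a circuit that is $\epsilon$-close to $U$ in the diamond distance restricted to $\rho$. It runs in time $\mathrm{poly}(n,D,1/\epsilon)$ and needs no conditioning assumption.

This follows from a quantum counterpart of Angluin's algorithm, which reaches error $\epsilon$ in the full diamond distance after $O(nD\log(nD/\epsilon))$ adversarial counterexample states. Without counterexamples, we learn in diamond distance in polynomial time under a flatness condition. With inverse queries we learn the whole class in time $2^{n/2}\mathrm{poly}(n,D,1/\epsilon)$, and the factor $2^{n/2}$ is optimal.

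## 1 Introduction

Learning an arbitrary $n$-qubit unitary in diamond distance takes $\Theta(4^n/\epsilon)$ queries (Haah et al., 2023). An efficient learner therefore needs structure in the target, and often a weaker measure of error.

Honjani and Heidari (2026) examined both. They learn nearly Pauli-sparse unitaries in diamond distance, and observe that this metric is already too demanding for the Grover oracles $I-2|x\rangle\langle x|$. They propose restricting the diamond distance to the inputs on which the unitary will be used, by analogy with distributional learning from membership queries.

Their learning theorem for the restricted metric concerns the maximally mixed input. On that input a multi-controlled gate with many controls is almost the identity, although in a computation it is applied to states on which it matters. This leads to the question: *can a broad class of unitaries, including ones that are hard in diamond distance, be learned in polynomial time whatever the input state is?*

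We answer it for matrix product unitaries (MPUs). A unitary has *bond dimension* at most $D$ if, for each $j$, it is a sum of $D$ products $A\otimes B$ with $A$ acting on the first $j$ qubits. An $s$-sparse unitary has bond dimension at most $s$. The class is much larger than the sparse one: a layer of Hadamard gates has bond dimension $1$ and Pauli $\ell_1$-norm $2^{n/2}$.

### 1.1 Summary of the main results

The first result is a distribution-free guarantee (Theorem 2).

**Result 1.** *For every state $\rho$, unitaries of bond dimension $D$ can be learned to error $\epsilon$ in the diamond distance restricted to $\rho$, in time $\mathrm{poly}(n,D,1/\epsilon)$, from forward queries and copies of $\rho$.*

The state may have volume-law entanglement and need not be learnable itself. The learner uses no purification of $\rho$, no inverse queries and no controlled queries. Its output is a classical description of a circuit.

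Second, the same algorithm learns from its mistakes (Theorem 1).

**Result 2.** *Suppose a teacher supplies copies of a state on which the current circuit errs by more than $\epsilon$, whenever such a state exists. Then the learner reaches error $\epsilon$ in diamond distance after $O(nD\log(nD/\epsilon))$ counterexamples, in polynomial time.*

A classical automaton learner cuts counterexamples into prefixes and suffixes, and tabulates the target on their concatenations. Three things obstruct this approach here. An entangled counterexample has no prefix that can be read and recorded. Table entries are known only to inverse-polynomial accuracy, while the usual hypothesis multiplies $n-1$ inverse tables. Finally, the hypothesis must be a physical operation.

We replace prefixes and suffixes by linear functionals, and evaluate a pair of them by applying $U$ to the left part of one counterexample and the right part of another. We write the raw table into a Pauli-sparse Hamiltonian and take its Cayley transform as the hypothesis. This operator is unitary however ill-conditioned the table is. When it errs, its own internal amplitudes define new functionals that the table does not yet account for. A determinant argument limits how often this can happen.

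Third, we remove the teacher (Theorems 3 and 4).

**Result 3.** *Unitaries of bond dimension $D$ can be learned in diamond distance in time $2^{n/2}\mathrm{poly}(n,D,1/\epsilon)$ from queries to $U$ and $U^\dagger$. If they are $\chi$-flat (Definition 2), forward queries and time $\mathrm{poly}(n,D,\chi,1/\epsilon)$ suffice.*

All three results tolerate an inverse-polynomial deviation from low rank. Our polynomials have large degree and are not optimized. For sparse unitaries, the earlier bounds in Table 1 are better.

| Work | Target | Guarantee | Cost |
|---|---|---|---|
| Honjani and Heidari (2026) | nearly $(s,\epsilon)$-sparse | diamond | $\tilde O(s^6/\epsilon^4)$ queries |
| Grewal and Liang (2025) | $s$-sparse | diamond | $O(s^2/\epsilon^2)$ queries |
| Honjani and Heidari (2026) | Pauli $\ell_1$-norm $L_1$ | maximally mixed input | $\tilde O(L_1^8/\epsilon^{16})$ queries |
| Theorem 1 | bond dimension $D$ | diamond, with counterexamples | polynomial time |
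| Theorem 2 | bond dimension $D$ | any input state | polynomial time |
| Theorem 3 | bond dimension $D$, $\chi$-flat | diamond | polynomial time |
| Theorem 4 | bond dimension $D$ | diamond, with $U^\dagger$ | $2^{n/2}\cdot$ polynomial time |

*Table 1: Learning guarantees for structured unitaries.*

**Organization.** Sections 2 and 3 cover earlier work and definitions. Section 4 constructs the hypothesis and bounds its error. Section 5 shows how to enlarge and estimate the table. Sections 6 and 7 prove the learning theorems. Section 8 gives examples, and Section 9 lists open questions.

## 2 Related Work

Polynomial-time learning in diamond distance is known for constant-depth circuits (Huang et al., 2024), for sparse unitaries, and, with inverse queries, for unitaries that conjugate Pauli generators to sparse operators (Grewal and Liang, 2025). None of these classes can contain all Grover oracles. The average-case results of Caro et al. (2023) and Huang, Chen and Preskill (2023) require input ensembles that are invariant under local rotations.

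MPUs were studied by Cirac et al. (2017), and with open boundaries by Styliaris, Trivedi, Pérez-García and Cirac (2025). The Choi state of an MPU is a matrix product state (MPS), so it can be learned by MPS tomography (Cramer et al., 2010; Holzäpfel et al., 2015; Bakshi et al., 2025; Cedillo Vayson de Pradenne and Cotler, 2026). This controls the error only on the maximally mixed input, and it returns tensors rather than a circuit. Styliaris, Trivedi and Cirac (2025) compile exact MPU tensors into circuits, with an exponent depending on $D$ and on the smallest Schmidt coefficient. To our knowledge, no earlier algorithm learns MPUs efficiently on arbitrary inputs, even for $D=2$.

The classical models for our result are the automaton learner of Angluin (1987) and the multiplicity-automaton learner of Beimel et al. (2000). Our table is an operator version of their Hankel tables, which also underlie tensor-train cross approximation (Oseledets and Tyrtyshnikov, 2010). Liu and Moitra (2025) and Golowich, Liu and Shetty (2025) learn low-rank sequence models from inexact queries, using convex programs to prevent error growth. All of these algorithms record and splice classical strings.

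We borrow three further ideas. The determinant argument is the elliptical potential method (see Abbasi-Yadkori et al., 2011), which Golowich, Liu and Shetty also use. Treating a data table directly as a linear system resembles the Loewner framework of Mayo and Antoulas (2007). Pairing a primal with a dual witness follows the state conversion analysis of Lee et al. (2011).

## 3 Preliminaries

**Notation.** Throughout, $n\ge2$ and $\epsilon,\delta\in(0,1/2)$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_1$ for the trace norm, and $\|\cdot\|_2$ for the Frobenius norm. For $X$ on $k$ qubits, $\|X\|_{2,P}=2^{-k/2}\|X\|_2$ is the length of its Choi vector $J(X)=(X\otimes I)|\mathrm{EPR}\rangle^{\otimes k}$. The Pauli operators on qubit $j$ are $\sigma_j^p$ for $p\in\{0,1,2,3\}$. Identity factors are suppressed. Classical arithmetic uses polynomially many bits.

### 3.1 Learnability Formulation

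The learner knows $n$, $D$ and the order of the qubits. A query applies $U$ to any $n$ of the learner's qubits. We write $\mathcal U$ for the channel of $U$.

**Definition 1** (Restricted diamond distance; Honjani and Heidari, 2026). For channels $\mathcal E,\mathcal F$ and a state $\rho$,
$$d_{\diamond,\{\rho\}}(\mathcal E,\mathcal F)=\sup_{\omega}\big\|((\mathcal E-\mathcal F)\otimes \mathrm{id})(\omega)\big\|_1,$$
where $\omega$ ranges over the extensions of $\rho$ to a reference system. The diamond distance $d_\diamond$ is the supremum of this quantity over $\rho$.

A *teacher* receives the description of a circuit $\mathcal C$. If $d_\diamond(\mathcal U,\mathcal C)\le\epsilon$, it accepts. Otherwise it chooses any $\rho$ with $d_{\diamond,\{\rho\}}(\mathcal U,\mathcal C)>\epsilon$ and supplies copies of it. The learner may keep these copies for later rounds.

### 3.2 Matrix Product Unitaries

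For $j\in[n-1]$, *cut $j$* separates the first $j$ qubits from the others.

**Definition 2** (Nearly matrix product unitaries). A unitary $U$ is a *nearly $(D,\eta)$-MPU* if at every cut $j$ there is an operator
$$U_j=\sum_{k=1}^{D}A_{j,k}\otimes B_{j,k}\qquad\text{with}\qquad\|U-U_j\|\le\eta .$$
It is *$\chi$-flat* if these can be chosen so that $\|X\|\le\chi\|X\|_{2,P}$ for all $X$ in $\mathrm{span}_k A_{j,k}$ and all $X$ in $\mathrm{span}_k B_{j,k}$.

The operators $U_j$ need not be unitary, and they may differ from cut to cut.

### 3.3 Block Encoding

A circuit *block-encodes* $F$ if preparing and projecting its ancillas in $|0\rangle$ gives $F$.

**Fact 1** (Gilyén et al., 2019).

(a) Block encodings of operators $F_i$ efficiently yield block encodings of their products and of $\sum_i c_iF_i/\sum_i|c_i|$.

(b) Let $X$ be an explicit sum of Pauli operators with all singular values at least $1$. Then $X^{-1}/2$ can be block-encoded to error $\nu$ in time polynomial in the length of the sum, its Pauli $\ell_1$-norm and $\log(1/\nu)$.

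(c) If $W$ is unitary, then $O(1)$ uses of a block encoding of $W/5$ with error $\nu$, and of its inverse, implement $W$ with error $O(\nu)$.

The following form of the Hadamard test needs no controlled query.

**Lemma 1.** *Let $X_0,X_1$ be block-encoded by circuits that each query $U$ once, or that both make no query. From $O(\nu^{-2}\log(1/\delta))$ queries and copies of a state $\omega$, one can estimate $\mathrm{Tr}(X_0^\dagger X_1\omega)$ to within $\nu$ with probability $1-\delta$.*

*Proof.* Insert swaps so that both circuits place their query on the same wires. Prepare a qubit in $|+\rangle$ and let it select which circuit's remaining gates are applied. The query is common to both branches. Measure the product of $\sigma^1$ or $\sigma^2$ on this qubit with the projector onto zero ancillas. The two means are the real and imaginary parts of the trace, and Hoeffding's inequality applies. ∎

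## 4 Turning a Table Into a Unitary

### 4.1 Probes and tables

A *left probe* at cut $j$ is a linear functional $\alpha$ on operators of the first $j$ qubits with $|\alpha(A)|\le\|A\|$. A *right probe* $\beta$ is defined in the same way on the last $n-j$ qubits. By the singular value decomposition, a probe is a convex combination of maps $A\mapsto\langle u|A|v\rangle$ with $\|u\|,\|v\|\le1$. Hence applying a probe to a tensor factor does not increase the operator norm.

Fix probes $\alpha_{j,a}$ and $\beta_{j,b}$ for $j\in[n-1]$ and $a,b\in[m]$. Zero probes are allowed. Add the trivial probes $\alpha_{0,1}=\beta_{n,1}=1$, which act on no qubits. Left probes index columns and right probes index rows. Column $(0,1)$ is called $\mathrm{in}$, row $(n,1)$ is called $\mathrm{out}$, and all other indices are *interior*.

**Definition 3** (Table). For an $n$-qubit operator $X$, let $M(X)$ be the block matrix with blocks
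$$M(X)_{(j,b),(j-1,a)}=(\alpha_{j-1,a}\otimes\mathrm{id}\otimes\beta_{j,b})(X),\qquad 1\le j\le n,$$
$$M(X)_{(j,b),(j,a)}=-(\alpha_{j,a}\otimes\beta_{j,b})(X)\,I,\qquad 1\le j\le n-1,$$
and zeros elsewhere. Each block is an operator on $n$ qubits, and a block of the first kind acts only on qubit $j$.

An *$\eta$-table* for $U$ is a matrix $\hat M$ of the same form whose blocks are within $\eta$ of those of $M(U)$, after its row $\mathrm{out}$ is multiplied by a suitable phase.

Only two diagonals of cuts are occupied. So a matrix of this form with blocks of norm at most $\eta$ has norm at most $2m\eta$.

### 4.2 The hypothesis

Fix $K\ge1$. Let $\Gamma$ multiply interior indices by $K$ and leave $\mathrm{in}$ and $\mathrm{out}$ unchanged. Define
$$N=\Gamma\hat M\Gamma,\qquad S=\begin{pmatrix}0&-N^\dagger\\ N&0\end{pmatrix},\qquad W=(I+S)(I-S)^{-1}=2(I-S)^{-1}-I. \tag{1}$$
The operators $S$ and $W$ act on the $n$ qubits and on an index register that holds a column or a row. Since $S$ is anti-Hermitian, $W$ is unitary and $\|(I-S)^{-1}\|\le1$.

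The hypothesis channel $\mathcal W$ prepares the index $|\mathrm{in}\rangle$, applies $W$, and discards the index. Put
$$V=\langle\mathrm{out}|W|\mathrm{in}\rangle,\qquad \mathrm{err}_\rho=1-|\mathrm{Tr}(U^\dagger V\rho)| .$$

**Lemma 2.** *We have $d_{\diamond,\{\rho\}}(\mathcal U,\mathcal W)\le\sqrt{8\,\mathrm{err}_\rho}$. Given an $\eta$-table with $\eta\le1$, a circuit implementing $W$ to error $\nu$ can be constructed in time $\mathrm{poly}(n,m,K,\log(1/\nu))$.*

*Proof.* Let $\psi$ purify an extension of $\rho$. The unit vectors $|\mathrm{out}\rangle U\psi$ and $W|\mathrm{in}\rangle\psi$ have overlap $\mathrm{Tr}(U^\dagger V\rho)$. Their density matrices therefore differ in trace norm by $2\sqrt{1-(1-\mathrm{err}_\rho)^2}\le\sqrt{8\,\mathrm{err}_\rho}$. Partial traces do not increase this norm.

The index register has dimension $O(nm)$, and each block acts on at most one qubit. Thus $I-S$ is an explicit sum of $O(n^3m^2)$ Pauli operators with polynomially bounded coefficients. Fact 1(b) gives a block encoding of $(I-S)^{-1}/2$, part (a) gives one of $W/5$, and part (c) gives $W$. ∎

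The implementation error can be made exponentially small, so we analyze the ideal $W$.

### 4.3 Locating the error

Fix a purification $\psi$ of $\rho$. It is used only in the analysis. Write
$$(x,y)=(I-S)^{-1}|\mathrm{in}\rangle\psi ,$$
where $x=(x_{j,a})$ lists the column components and $y=(y_{j,b})$ the row components. Then $\|x\|^2+\|y\|^2\le1$ and $V\psi=2y_{\mathrm{out}}$. With $\tilde x=\Gamma x$ and $\tilde y=\Gamma y$, the defining equations read
$$\hat M\tilde x=\Gamma^{-1}y,\qquad \hat M^\dagger\tilde y=\Gamma^{-1}\big(|\mathrm{in}\rangle\psi-x\big). \tag{2}$$

For operators $A$ to the left of cut $j$ and $B$ to its right, define the vectors
$$g_j(A)=\sum_a(\alpha_{j-1,a}\otimes\mathrm{id})(A)\,\tilde x_{j-1,a}-\sum_a\alpha_{j,a}(A)\,\tilde x_{j,a},$$
$$h_j(B)=\sum_b\big[(\mathrm{id}\otimes\beta_{j+1,b})(B)\big]^\dagger\,\tilde y_{j+1,b}-\sum_b\overline{\beta_{j,b}(B)}\,\tilde y_{j,b}.$$

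Each cut has two *sides*, which we index by $i$. Given a decomposition $U_j=\sum_kA_k\otimes B_k$, attach to each side vectors $v_k,w_k$, and attach to each of its probes a *feature vector* $f=(f_k)_k$, as follows.

| Side of cut $j$ | $v_k$ | $w_k$ | $f_k$ |
|---|---|---|---|
| right | $B_k^\dagger U\psi$ | $g_j(A_k)$ | $\beta_{j,b}(B_k)$ |
| left | $A_k\psi$ | $h_j(B_k)$ | $\overline{\alpha_{j,a}(A_k)}$ |

Let $\mathbf v_i$ and $\mathbf w_i$ be the matrices with columns $v_k$ and $w_k$. Let $\Phi_i=\sum ff^\dagger$, summed over the $m$ probes of side $i$. The two sides of a cut may use different decompositions of $U_j$.

The next lemma says that the vectors $w_k$ account for the error, and that they are small as measured by the current probes.

**Lemma 3** (Error formula). *Suppose that $\eta\le1/(4nmK^2)$, that $\|U-U_j\|\le\eta$ for every $j$, and that $\hat M$ is an $\eta$-table. Then*
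$$\mathrm{err}_\rho\le\frac2K+\sum_i\big|\mathrm{Tr}(\mathbf v_i^\dagger\mathbf w_i)\big|,\qquad\sum_i\mathrm{Tr}(\mathbf w_i\Phi_i\mathbf w_i^\dagger)\le\frac8{K^2}. \tag{3}$$
*Here the phase of Definition 3 is absorbed into $y_{\mathrm{out}}$.*

*Proof.* Multiplying row $\mathrm{out}$ by a phase multiplies $y_{\mathrm{out}}$ and $V$ by that phase and changes no other component of $(x,y)$. So we may take the phase to be $1$. Then $\|\hat M-M(U)\|\le2m\eta$, and $\|\tilde x\|,\|\tilde y\|\le K$.

*First inequality.* For $0\le j\le n-1$ let
$$u_j(X)=\sum_a(\alpha_{j,a}\otimes\mathrm{id})(X)\,\tilde x_{j,a}.$$
This is linear in $X$, and $\|u_j(X)\|\le K\sqrt m\,\|X\|$. At the two ends, $u_0(U)=Ux_{\mathrm{in}}$ and $u_{n-1}(U)=(M(U)\tilde x)_{\mathrm{out}}$. By (2), the latter is within $2mK\eta$ of $y_{\mathrm{out}}$. For a product across cut $j$,
$$u_{j-1}(A\otimes B)-u_j(A\otimes B)=B\,g_j(A).$$
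Telescope $u_0(U)-u_{n-1}(U)$, replacing $U$ by $U_j$ in the $j$th difference. Each replacement costs at most $2K\sqrt m\,\eta$, so
$$\Big\|Ux_{\mathrm{in}}-y_{\mathrm{out}}-\sum_{j,k}B_{j,k}\,g_j(A_{j,k})\Big\|\le2nmK\eta\le\frac1K. \tag{4}$$

In the other direction, for $1\le j\le n$ let $u'_j(X)=\sum_b[(\mathrm{id}\otimes\beta_{j,b})(X)]^\dagger\tilde y_{j,b}$. Now $u'_n(U)=U^\dagger y_{\mathrm{out}}$, and $u'_1(U)=(M(U)^\dagger\tilde y)_{\mathrm{in}}$ is within $2mK\eta$ of $\psi-x_{\mathrm{in}}$. Across cut $j$ we have $u'_{j+1}(A\otimes B)-u'_j(A\otimes B)=A^\dagger h_j(B)$. The same telescoping gives
$$\Big\|U^\dagger y_{\mathrm{out}}-\psi+x_{\mathrm{in}}-\sum_{j,k}A_{j,k}^\dagger\,h_j(B_{j,k})\Big\|\le\frac1K. \tag{5}$$

Take the inner product of $U\psi$ with the vector in (4), and subtract the inner product of $\psi$ with the vector in (5). The terms $\langle\psi|x_{\mathrm{in}}\rangle$ cancel, leaving
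$$\Big|1-2\langle U\psi|y_{\mathrm{out}}\rangle-\sum_{i\text{ right}}\mathrm{Tr}(\mathbf v_i^\dagger\mathbf w_i)+\sum_{i\text{ left}}\mathrm{Tr}(\mathbf v_i^\dagger\mathbf w_i)\Big|\le\frac2K .$$
Since $2\langle U\psi|y_{\mathrm{out}}\rangle=\mathrm{Tr}(U^\dagger V\rho)$, the first inequality follows.

*Second inequality.* If $f$ is the feature vector of $\beta_{j,b}$, then $\mathbf w_if=(M(U_j)\tilde x)_{j,b}$. If $f$ is the feature vector of $\alpha_{j,a}$, then $\mathbf w_if=(M(U_j)^\dagger\tilde y)_{j,a}$.

By (2), the interior parts of $\hat M\tilde x$ and of $\hat M^\dagger\tilde y$ each have norm at most $1/K$. Passing from $\hat M$ to $M(U_j)$ changes the components at cut $j$ by at most $4mK\eta$ in norm. Hence the vectors $\mathbf w_if$ of all right probes have joint norm at most $1/K+4nmK\eta\le2/K$. The same holds for the left probes. Squaring and adding proves the claim. ∎

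## 5 Finding and Estimating New Probes

In this section and the next, $C$ is a sufficiently large absolute constant and
$$\gamma=\frac{\epsilon^2}{100},\qquad m=\Big\lceil C\Big(nD\log\frac{nD}\epsilon+\log\frac1\delta\Big)\Big\rceil,\qquad K=\frac{13\sqrt m}\gamma,$$
$$\eta=\frac1{4nmK^2},\qquad\kappa=\frac1{144\,n^2D^2mK^4}. \tag{6}$$
For constant $\delta$ this gives $\eta=\tilde\Theta(\epsilon^4/(n^3D^2))$.

Let $U$ be a nearly $(D,\eta)$-MPU. Fix once and for all decompositions of the $U_j$ with
$$\|A_{j,k}\|\le 2,\qquad\|B_{j,k}\|\le2. \tag{7}$$
To obtain them, take the $B_{j,k}$ to be an Auerbach basis of the span of the right factors, so that the basis and its dual functionals have norm one. By Hahn–Banach the dual functionals extend to right probes. Applying these to $U_j$ gives the $A_{j,k}$, whose norms are therefore at most $\|U_j\|\le2$. Pad with zeros to get $D$ terms. The algorithm never computes these decompositions.

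### 5.1 Extracting probes from a counterexample

Although the vectors $w_k$ are unknown, they lie in the span of $q=5m$ vectors that the hypothesis itself produces from $\psi$. Define a matrix $Z_i$ with $q$ columns, padded with zeros at the ends of the line:

- For the right side of cut $j$, its columns are the $\sigma_j^px_{j-1,a}$ and the $x_{j,a}$.
- For the left side of cut $j$, its columns are the $\sigma_{j+1}^py_{j+1,b}$ and the $y_{j,b}$.

Expand the single-qubit operators in $g_j$ and $h_j$ in the Pauli basis. By (7), every column of $\mathbf w_i$ has the form
$$w_k=Z_ic\qquad\text{with}\qquad\|c\|\le2K\sqrt{2m},\qquad\|w_k\|\le4K\sqrt m. \tag{8}$$
The new probes use a random vector of this span, taken after an approximate orthonormalization.

> **Algorithm 1: Finding New Probes**
>
> **Input:** the current table and copies of $\rho$.
>
> 1. For each side $i$, estimate $G_i=Z_i^\dagger Z_i$ by a Hermitian matrix to within $\kappa/3$, and add $\frac{2\kappa}3I$. The result satisfies
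> $$G_i+\tfrac\kappa3I\preceq\hat G_i\preceq G_i+\kappa I. \tag{9}$$
> 2. Draw independent uniform $s_i\in\{\pm1\}^q$ and let $e_i=Z_i\hat G_i^{-1/2}s_i/\sqrt q$.
> 3. **Return** the probe $\beta(B)=\langle U\psi|B|e_i\rangle$ for each right side, and the probe $\alpha(A)=\langle e_i|A|\psi\rangle$ for each left side.

By (9), $\|Z_i\hat G_i^{-1/2}\|\le1$. So $\|e_i\|\le1$, and these functionals are probes. A probe is stored as the current table, the coefficient vector $\hat G_i^{-1/2}s_i/\sqrt q$, and a supply of copies of $\rho$.

We measure progress by the potential $\prod_i\det\Lambda_i$, where $\Lambda_i=\kappa I+\Phi_i$. It depends only on the stored probes and the fixed decompositions.

**Lemma 4** (Progress). *Suppose that $\hat M$ is an $\eta$-table, that (9) holds, and that $\mathrm{err}_\rho\ge\gamma$. With probability at least $1/12$ over the signs, adding the new probes at least doubles the potential.*

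*Proof.* On either kind of side, the new probe has feature vector $f_i=\mathbf v_i^\dagger e_i$. Let $L=\sum_if_i^\dagger\Lambda_i^{-1}f_i$. The potential is multiplied by $\prod_i(1+f_i^\dagger\Lambda_i^{-1}f_i)\ge1+L$. So it suffices to show that $\Pr[L\ge1]\ge1/12$.

Let $Q_i=Z_i\hat G_i^{-1}Z_i^\dagger=q\,\mathbb E[e_ie_i^\dagger]$. By (9) we have $0\preceq Q_i\preceq I$, and
$$Z_i^\dagger(I-Q_i)^2Z_i\preceq G_i-G_i\hat G_i^{-1}G_i\preceq G_i-G_i(G_i+\kappa I)^{-1}G_i\preceq\kappa I .$$
There are fewer than $2n$ sides, and $\|v_k\|\le2$. So (8) gives
$$\sum_i\big|\mathrm{Tr}(\mathbf v_i^\dagger(I-Q_i)\mathbf w_i)\big|\le2nD\cdot2\cdot\sqrt\kappa\cdot2K\sqrt{2m}\le\frac1K. \tag{10}$$

For the remaining part, Cauchy–Schwarz gives
$$\sum_i\big|\mathrm{Tr}(\mathbf v_i^\dagger Q_i\mathbf w_i)\big|\le\Big(\sum_i\|Q_i\mathbf v_i\Lambda_i^{-1/2}\|_2^2\Big)^{1/2}\Big(\sum_i\|\mathbf w_i\Lambda_i^{1/2}\|_2^2\Big)^{1/2}.$$
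Since $Q_i^2\preceq Q_i$, the first sum on the right is at most $\sum_i\mathrm{Tr}(Q_i\mathbf v_i\Lambda_i^{-1}\mathbf v_i^\dagger)=q\,\mathbb E L$. By (3) and (8), the second is at most $8/K^2+32\kappa nDmK^2\le9/K^2$. Combining these bounds with (3) and (10),
$$\gamma\le\mathrm{err}_\rho\le\frac3K\Big(1+\sqrt{5m\,\mathbb E L}\Big).$$
As $K\gamma=13\sqrt m>3(1+\sqrt{10m})$, this forces $\mathbb EL\ge2$.

Finally, $L=s^{\mathsf T}Rs$, where $s$ lists all the signs and $R$ is real and positive semidefinite. Hence $\mathbb EL=\mathrm{Tr}R$ and $\mathrm{Var}\,L\le2\|R\|_2^2\le2(\mathrm{Tr}R)^2$. The Paley–Zygmund inequality gives $\Pr[L\ge\frac12\mathbb EL]\ge\frac14\cdot\frac13$. ∎

### 5.2 Estimating the table with forward queries

**Lemma 5.** *Suppose that the nonzero probes come from at most $m$ runs of Algorithm 1, each using an $\eta$-table and satisfying (9). Then an $\eta$-table for these probes, and the estimates (9) for a further state, can be obtained with probability $1-\delta'$. The time, the number of forward queries and the number of copies are $\mathrm{poly}(n,D,m,K,\log(1/\delta'))$.*

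*Proof.* Each column of $Z_i$ is a Pauli operator times a block of $(W+I)/2$, applied to $\psi$. So the entries of $G_i$ can be estimated by Lemmas 1 and 2, without queries.

For the same reason $e_i=F\psi$, where $F$ is a combination of $q$ such operators with coefficients of modulus at most $\sqrt{3/\kappa}$. By Fact 1(a), $F$ has a query-free block encoding up to a known polynomial factor. This circuit is built from the numbers in one stored table and does not invoke earlier probes. Its cost therefore does not grow from round to round.

Consider a block in an interior row, with probes $\alpha(A)=\langle F_1\psi_1|A|\psi_1\rangle$ at cut $j-1$ and $\beta(B)=\langle U\psi_2|B|F_2\psi_2\rangle$ at cut $j$. For bits $c,c'$,
$$\langle c|(\alpha\otimes\mathrm{id}\otimes\beta)(U)|c'\rangle=\big\langle F_1\psi_1\otimes c\otimes U\psi_2\,\big|\,U^\star\,\big|\,\psi_1\otimes c'\otimes F_2\psi_2\big\rangle. \tag{11}$$
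Here $U^\star$ is $U$ applied to the first $j-1$ qubits of the first state, the middle qubit, and the last $n-j$ qubits of the second state. To verify (11), expand $U^\star$ into product operators.

The right side of (11) is an overlap of two vectors, each produced with one forward query and without touching the purifying systems. Lemma 1 estimates it from copies of $\rho_1\otimes\rho_2\otimes|0\rangle\langle0|$. For a scalar block, omit the middle qubit. For column $\mathrm{in}$, omit the first state.

In row $\mathrm{out}$ the second state is absent, so only one of the two vectors contains a query. Collect the matrix entries of this row into $t\in\mathbb C^{4m}$. Each product $t_k\overline{t_l}$ is again an overlap with one query in each vector. So we can estimate $tt^\dagger$ to Frobenius error $\eta^2/3$. Let $\hat t\hat t^\dagger$ be the positive semidefinite matrix of rank at most one that is nearest to the estimate. Then
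$$\min_\theta\|e^{i\theta}\hat t-t\|^2\le\sqrt{(\|\hat t\|^2+\|t\|^2)^2-4|\langle\hat t|t\rangle|^2}=\|\hat t\hat t^\dagger-tt^\dagger\|_1\le\frac{2\sqrt2}3\eta^2 .$$
Thus row $\mathrm{out}$ is recovered up to one phase, as Definition 3 allows. A union bound over the polynomially many estimates completes the proof. ∎

## 6 Learning Matrix Product Unitaries

> **Algorithm 2: Learning From Counterexample States**
>
> **Input:** query access to $U$, and $D,\epsilon,\delta$.
>
> Set the parameters by (6), and set all interior probes to zero. For $t=1,\dots,m$:
>
> 1. Estimate an $\eta$-table by Lemma 5, and form $W$ by (1).
> 2. Construct a circuit $\mathcal C$ with $d_\diamond(\mathcal C,\mathcal W)\le\epsilon/2$.
> 3. Request a counterexample $\rho_t$. If none is given, **return** $\mathcal C$.
> 4. Run Algorithm 1 on $\rho_t$, and store the new probes as $\alpha_{j,t}$ and $\beta_{j,t}$.

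Choose the confidence of the estimates so that their total failure probability is at most $\delta/2$. Call round $t$ *regular* if all earlier rounds were regular, its table is an $\eta$-table, it receives a state with $\mathrm{err}_{\rho_t}\ge\gamma$, and (9) holds.

**Lemma 6.** *However the states are chosen, the probability that all $m$ rounds are regular is at most $\delta/2$.*

*Proof.* As long as all rounds are regular, (7) gives $\mathrm{Tr}\,\Phi_i\le4Dm$. Hence $\kappa^D\le\det\Lambda_i\le(\kappa+4m)^D$. The potential never decreases, so it doubles at most $2nD\log_2(1+4m/\kappa)$ times. Since $1/\kappa$ is polynomial in $n,D,m$ and $1/\epsilon$, this number is less than $m/24$ when $C$ is large.

Let $X_t=1$ if round $t$ is not regular or doubles the potential, and let $X_t=0$ otherwise. Regularity is determined before the signs of that round are drawn. By Lemma 4, $\Pr[X_t=1\mid\text{past}]\ge1/12$. If all rounds are regular, then $\sum_tX_t<m/24$. By the Chernoff bound this has probability at most $e^{-m/96}\le\delta/2$. ∎

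**Theorem 1** (Learning from counterexamples). *Let $U$ be a nearly $(D,\eta)$-MPU, with $\eta$ as in (6). Against any teacher, with probability at least $1-\delta$, Algorithm 2 returns a circuit $\mathcal C$ with $d_\diamond(\mathcal U,\mathcal C)\le\epsilon$ after*
$$O\big(nD\log(nD/\epsilon)+\log(1/\delta)\big)$$
*counterexamples. The running time, the number of forward queries, the number of copies and the size of $\mathcal C$ are $\mathrm{poly}(n,D,1/\epsilon,\log(1/\delta))$.*

*Proof.* A counterexample $\rho$ has $d_{\diamond,\{\rho\}}(\mathcal U,\mathcal W)>\epsilon/2$. By Lemma 2, $\mathrm{err}_\rho>\epsilon^2/32>\gamma$. So if no estimate fails and the teacher never accepts, all $m$ rounds are regular. By Lemma 6, the teacher accepts with probability at least $1-\delta$. Lemmas 2 and 5 bound the cost. ∎

**Theorem 2** (Learning on an arbitrary input state). *Let $U$ be a nearly $(D,\eta)$-MPU, with $\eta$ as in (6), and let $\rho$ be any $n$-qubit state. From forward queries and copies of $\rho$, in time $\mathrm{poly}(n,D,1/\epsilon,\log(1/\delta))$, one can output a circuit $\mathcal C$ that satisfies $d_{\diamond,\{\rho\}}(\mathcal U,\mathcal C)\le\epsilon$ with probability at least $1-\delta$.*

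*Proof.* The learner acts as its own teacher. Since
$$|\mathrm{Tr}(U^\dagger V\rho)|^2=\langle U\psi\otimes V\psi\,|\,V\psi\otimes U\psi\rangle ,$$
Lemma 1 estimates $\mathrm{err}_\rho$ to within $\gamma$ in polynomial time. Include these estimates in the failure budget. In step 3, use $\rho_t=\rho$ if the estimate is at least $2\gamma$, and stop otherwise.

Suppose that no estimate fails. Then every round that continues is regular, so by Lemma 6 the algorithm stops, except with probability $\delta/2$. When it stops, $\mathrm{err}_\rho\le3\gamma$. Lemma 2 then gives $d_{\diamond,\{\rho\}}(\mathcal U,\mathcal C)\le\sqrt{24\gamma}+\epsilon/2\le\epsilon$. ∎

## 7 Learning in Diamond Distance Without a Teacher

### 7.1 Flat unitaries

For a flat target, the Choi state already provides probes that work for all inputs. We use the following combination of the MPS approximation bound of Verstraete and Cirac (2006) with the agnostic MPS learner of Bakshi et al. (2025, Appendix B).

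**Fact 2.** There is a constant $C_0\geq 1$ with the following property. Suppose that, at every cut, a pure state of $n$ four-dimensional sites is within $\nu/(C_0\sqrt n)$ of a vector of Schmidt rank at most $D$. Then $\mathrm{poly}(n,D,1/\nu,\log(1/\delta))$ copies and time suffice to output, with probability $1-\delta$, an MPS within $\nu$ of the state up to a phase.

**Theorem 3.** *There is a polynomial $p$ such that $\chi$-flat nearly $(D,1/p(n,D,\chi,1/\epsilon))$-MPUs can be learned to error $\epsilon$ in diamond distance with probability $1-\delta$. The learner uses only copies of $J(U)$, and outputs a circuit in time $\mathrm{poly}(n,D,\chi,1/\epsilon,\log(1/\delta))$.*

*Proof.* In place of (6), take
$$\gamma=\frac{\epsilon^2}{100},\qquad m=D,\qquad K=\frac{7\chi\sqrt{nD}}\gamma,\qquad\eta=\frac1{4nDK^2},\qquad\nu=\frac\eta{9D\chi^2},$$
and choose $p\ge C_0\sqrt n/\nu$. After fixing the global phase of $U$, Fact 2 gives an MPS $J(\hat U)$ with $\|\hat U-U\|_{2,P}\le\nu$.

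At cut $j$, let $\alpha_{j,a}(A)=\langle\phi_a|J(A)\rangle$, where $\phi_1,\dots,\phi_D$ are the leading left Schmidt vectors of $J(\hat U)$, padded with zeros if necessary. Define $\beta_{j,b}$ from the right Schmidt vectors in the same way. These are probes, since $\|J(A)\|\le\|A\|$.

The matrix $M(\hat U)$ can be computed classically by contracting the MPS. Each block of $M(\hat U-U)$ acts on at most one qubit and has $\|\cdot\|_{2,P}$-norm at most $\nu$. Its operator norm is therefore at most $2\nu\le\eta$, so $M(\hat U)$ is an $\eta$-table. We output a circuit for the corresponding $\mathcal W$, with diamond error at most $\epsilon/2$.

For the analysis, write the operator Schmidt decomposition $U_j=\sum_k\lambda_kA_k\otimes B_k$, with both families orthonormal in $\|\cdot\|_{2,P}$. Flatness gives $\|A_k\|,\|B_k\|\le\chi$. Let $U_j'$ keep only the terms with $\lambda_k\ge8\nu$. Then $\|U-U'_j\|\le\nu+8\nu D\chi^2\le\eta$.

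Let $\Pi$ project onto the $D$ leading right Schmidt vectors of $J(\hat U)$. The vector $J(U_j)$ has Schmidt rank at most $D$ and lies within $2\nu$ of $J(\hat U)$. By the Eckart–Young theorem, $\|(I-\Pi)J(\hat U)\|\le2\nu$, and so $\|(I-\Pi)J(U_j)\|\le4\nu$. It follows that
$$\sum_{k\text{ kept}}\|(I-\Pi)J(B_k)\|^2\le\frac{(4\nu)^2}{(8\nu)^2}=\frac14 .$$

On the right side of the cut, decompose $U_j'$ as $\sum_k(\lambda_kA_k)\otimes B_k$. Then $\Phi_i$ is the transposed Gram matrix of the vectors $\Pi J(B_k)$. Hence $\Phi_i\succeq\frac34I$, and also $\|\mathbf v_i\|_2^2\le D\chi^2$. The same bounds hold on the left side, with $\lambda_k$ attached to $B_k$.

Apply Lemma 3 with the operators $U_j'$, followed by Cauchy–Schwarz. For every $\rho$,
$$\mathrm{err}_\rho\le\frac2K+\sqrt{2nD\chi^2}\,\sqrt{\frac43\cdot\frac8{K^2}}\le\frac{7\chi\sqrt{nD}}K=\gamma .$$
Lemma 2 completes the proof. ∎

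### 7.2 General unitaries and the lower bound

In general, the learner can search for its own counterexamples.

**Fact 3** (Poulin and Wocjan, 2009; van Apeldoorn et al., 2020). Given a controlled block encoding of an $n$-qubit operator $0\preceq\Delta\preceq I$, and its inverse, one can prepare $e^{b\Delta}/\mathrm{Tr}\,e^{b\Delta}$ to trace-norm error $\nu$ in time $2^{n/2}\mathrm{poly}(n,b,1/\nu)$.

**Theorem 4.** *With queries to $U$ and $U^\dagger$, nearly $(D,\eta)$-MPUs with $\eta$ as in (6) can be learned to error $2\epsilon$ in diamond distance, with probability $1-\delta$, in time $2^{n/2}\mathrm{poly}(n,D,1/\epsilon,\log(1/\delta))$. The output circuit has polynomial size.*

*Proof.* In each round let
$$Y=U^\dagger V,\qquad z=\langle0^n|Y|0^n\rangle,\qquad\Delta=\tfrac12I-\tfrac14(\bar zY+zY^\dagger).$$
Then $0\preceq\Delta\preceq I$. The operator $\bar zY$ is a block of $(I\otimes V^\dagger)(U^\dagger\otimes U)(V\otimes I)$. To control $U^\dagger\otimes U$, apply $U^\dagger$ to the first register, and use controlled swaps to direct a query to $U$ at either the first or the second register. So Fact 1(a) gives a controlled block encoding of $\Delta$.

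By the Gibbs variational principle, the Gibbs state with $b=n/\gamma$ has mean value of $\Delta$ at least $\|\Delta\|-\gamma$. Fact 3 therefore prepares a state $\tau$ with $\mathrm{Tr}(\Delta\tau)\ge\|\Delta\|-2\gamma$. Put $\rho=\frac12(\tau+|0^n\rangle\langle0^n|)$. Then
$$|\mathrm{Tr}(Y\rho)|^2=\tfrac14|z+\mathrm{Tr}(Y\tau)|^2\le1-\mathrm{Tr}(\Delta\tau),$$
so $\mathrm{err}_\rho\ge\frac12\mathrm{Tr}(\Delta\tau)$. Every state $\omega$ therefore satisfies
$$\mathrm{err}_\omega\le2\,\mathrm{Tr}(\Delta\omega)\le2\|\Delta\|\le4\,\mathrm{err}_\rho+4\gamma .$$

Run the test of Theorem 2 on this $\rho$ in each round. With probability $1-\delta$, the algorithm stops with $\mathrm{err}_\omega\le16\gamma$ for all $\omega$. The diamond error is then at most $\sqrt{128\gamma}+\epsilon/2\le2\epsilon$. Only polynomially many copies of the states $\rho$ are consumed. ∎

**Remark** (Lower bounds). Learning Grover oracles to small constant error in diamond distance needs $\Omega(2^{n/2})$ queries (Bennett et al., 1997; Honjani and Heidari, 2026). These oracles are self-inverse and have bond dimension $2$, so the factor $2^{n/2}$ in Theorem 4 is optimal. A Grover oracle on $k$ of the qubits is $2^{k/2}$-flat, so the setting of Theorem 3 requires $\Omega(\chi)$ queries for $\chi\le2^{n/2}$.

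## 8 Special Cases and Examples

**Example 1** (Nearly sparse unitaries between shallow circuits). If the Pauli coefficients of $U$ outside a set of size $s$ have $\ell_1$-mass at most $\eta$, then $U$ is a $\sqrt s$-flat nearly $(s,\eta)$-MPU.

More generally, let $C_1,C_2$ be unknown nearest-neighbor circuits of depth $d$. Up to unitaries on the two sides of a cut, each acts within distance $d$ of that cut. On either side, the factors of the truncation of $C_1UC_2$ therefore lie in the span of $s4^d$ orthonormal unitaries. So $D\le s4^d$ and $\chi\le2^d\sqrt s$. For $d=O(\log n)$ and sufficiently small inverse-polynomial $\eta$, Theorem 3 learns $C_1UC_2$ in diamond distance in polynomial time from forward queries.

**Example 2** (Selective phases). If $\varphi$ is an MPS of bond dimension $r$, then $I+(e^{i\theta}-1)|\varphi\rangle\langle\varphi|$ has bond dimension at most $r^2+1$. This covers Grover oracles, the diffusion operator and multi-controlled phases.

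**Example 3** (Boolean functions and arithmetic). The phase oracle of a decision tree with $t$ leaves is a sum of $t$ product operators. The map $|x\rangle\mapsto|x+c\bmod2^n\rangle$ has bond dimension at most $2$, because a single carry bit crosses each cut.

**Example 4** (Fourier transform). Omit the final bit reversal of the quantum Fourier transform. The gates crossing a cut then combine into the diagonal operator $e^{2\pi iuv}$, where $u,v\in[0,1)$ are read from the two sides. Its Taylor series gives $D=O(\log(1/\eta))$; compare Chen, Stoudenmire and White (2023). Ranks multiply under composition, so Theorems 1 and 2 cover any constant number of such transforms interleaved with unknown unitaries of polynomial bond dimension.

**Example 5** (Spin chains). For bounded nearest-neighbor interactions, the Lieb–Robinson bound gives evolution for time $t$ a rank $D\le e^{O(t+1)}\eta^{-c}$, for any fixed $c>0$; see Osborne (2006). Taking $c<1/2$ makes this compatible with (6). So Theorems 1 and 2 give polynomial time for $t=O(\log n)$.

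## 9 Conclusion and Future Work

Low operator Schmidt rank along a line is enough to learn a unitary in polynomial time on any input state. Polynomially many counterexamples upgrade this to the diamond distance. For this class, the only exponential cost of worst-case learning is the cost of finding inputs on which the hypothesis is wrong.

Several questions remain. Our algorithm needs the order of the qubits, and it tolerates only an inverse-polynomial deviation from low rank. Its optimal query complexity is open. Bounded bond dimension is also incomparable with bounded Pauli $\ell_1$-norm, since a phase on a generic stabilizer subspace has exponential bond dimension. It would be interesting to extend the method to unitaries that have low rank in an unknown Clifford frame.
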